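\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\zerov}{\mathbf{0}}
\newcommand{\thetav}{\boldsymbol{\theta}}
\newcommand{\sigmav}{\boldsymbol{\sigma}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rega}{\mathrm{regret}_{\mathrm a}}
\newcommand{\regd}{\mathrm{regret}_{\mathrm d}}

\begin{document}
\title{The Optimal Regret--Consensus Tradeoff in Distributed Online Learning with Multiple Kernels}
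\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$ learners on a connected graph of diameter $D$ who learn a function from arbitrary data streams with a dictionary of $P$ kernels. Following Chae and Hong, we ask for both a small regret on the local data and a small cumulative squared discrepancy between the learned functions. We determine the tradeoff between these goals on every graph. Let $H=1+\ln P$ and let $R$ be the permitted network-averaged regret over $T$ time slots. From the minimax value $R\asymp\sqrt{HT}$ up to $R\asymp\min\{T,\sqrt{DHT}\}$, the smallest achievable discrepancy of the worst pair of learners is $\Theta(\min\{T,DH\ln(DHT/R^2)\})$, with absolute constants. Beyond this range it is zero. A multiscale version of our algorithm has regret $2\sqrt{HT}$, while any two learners $r$ hops apart have discrepancy $rH\,\mathrm{polylog}(K)$. This is optimal up to logarithmic factors at all distances at once. Between neighbors, it replaces the $\Oc(\sqrt T)$ bound of Chae and Hong by $\Oc(H\log^2K)$, with no assumption on data heterogeneity and no dependence on the spectral gap. We also show that the regret has to be averaged over the network: the learner-by-learner guarantee stated by Chae and Hong is unattainable.
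\end{abstract}

\section{Introduction}\label{sec:intro}

Networks of sensors and mobile devices often have to learn a nonlinear function from streaming data without a server. Each device should predict its own stream well, and the devices should hold nearly the same function. These requirements conflict. Accurate prediction calls for reacting to a sample immediately, whereas agreement calls for waiting until the sample has crossed the network.

Random features (RF) \cite{rahimi} give kernel methods a fixed number of parameters, and online multiple kernel learning (MKL) \cite{shen} removes the need to select a kernel beforehand. Chae and Hong \cite{chae} brought both to decentralized networks with DOMKL, a combination of online ADMM and Hedge. Their main result \cite[Theorem 2]{chae} states an $\Oc(\sqrt T)$ regret against the best single kernel and an $\Oc(\sqrt T)$ cumulative squared discrepancy between neighbors. It assumes that the Hedge weights of neighbors stay close to each other. Later, Xu \emph{et al.} \cite{xu} obtained $\Oc(\sqrt T)$ regret for one kernel with quantized and censored messages. Ortega and Jafarkhani \cite{ortega} bounded the network sum of the local regrets for multiple kernels using quantized gossip, in terms of the spectral gap $\gamma$ of the gossip matrix.

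Stronger agreement follows from work on decentralized online convex optimization. Distributed dual averaging \cite{duchi,hosseini} with step size $\eta$ keeps the learners within $\tilde\Oc(\eta/\gamma)$ of each other. With $\eta\asymp T^{-1/2}$ the cumulative squared discrepancy is $\tilde\Oc(\gamma^{-2})$. Thus the growth with $T$ can already be removed, but at a price of order $K^4$ on a cycle. Wan \emph{et al.} \cite{wan} use accelerated gossip in blocks and obtain regret $\Oc(\gamma^{-1/4}\sqrt{T\log K})$ for each learner on the network-average loss. This is nearly optimal for that notion of regret; see \cite{yang} for compressed messages. Finally, exact consensus can be enforced by delaying all updates by $\Oc(D)$ slots, which multiplies the regret by $\sqrt D$ \cite{weinberger}. In each of these guarantees, either the regret or the discrepancy of neighbors carries a polynomial network factor. We know of no lower bound on the discrepancy that a given regret forces.

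This paper gives such a lower bound, together with algorithms that attain it. Let $H=1+\ln P$. The contributions are the following.
\begin{itemize}
\item We propose \emph{growing-mass MKL} (GM-MKL). Disagreement turns out to earn the network a surplus in regret, and each learner spends its own share of the surplus on lowering its own step size. For any $R\ge2\sqrt{HT}$, the algorithm has regret at most $R$, and every pair of learners has discrepancy $\Oc(DH\ln(1+DHT/R^2))$ (Theorem~\ref{thm1}). The comparator may be any convex combination of the kernel functions, and the data are arbitrary.
\item A multiscale version has regret $2\sqrt{HT}$ and discrepancy $\Oc(rH\log^2(2r)\log^2K)$ for every pair at distance $r$ (Theorem~\ref{thm2}). On every graph of bounded degree, the discrepancy of \cite{chae} becomes $\Oc(H\log K)$ for each learner.
\item We prove a lower bound for every connected graph and every distance, valid for randomized algorithms with unlimited messages (Theorem~\ref{thm3}). It matches Theorem~\ref{thm1} up to absolute constants, including the logarithm, and Theorem~\ref{thm2} up to logarithmic factors in $K$.
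\item Our regret is the network average of the local regrets, as in \cite{ortega}, whereas \cite{chae} states a bound for each learner separately. The change is necessary. That statement fails already for two learners and one kernel, for DOMKL and for every other algorithm (Proposition~\ref{prop}).
\end{itemize}

Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:methods} describes the algorithms. The theorems are stated and proved in Section~\ref{sec:TA}. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} concludes.

\emph{Notations:} We write $[K]=\{1,\dots,K\}$ and $\|\cdot\|$ for the Euclidean norm. For $\vv=(\vv_1,\dots,\vv_P)$ with $\vv_p\in\RR^{2M}$, the norms $|\vv|_1=\sum_p\|\vv_p\|$ and $|\vv|_\infty=\max_p\|\vv_p\|$ are dual to each other. In our results, $\Oc$, $\Omega$ and $\Theta$ hide absolute constants unless stated otherwise.

\section{Preliminaries}\label{sec:pre}

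The network is a connected undirected graph $\Gc$ on $\Vc=[K]$, $K\ge2$, with hop distance $d(\cdot,\cdot)$, diameter $D$, neighborhoods $\Nc_k$ and maximum degree $\Delta$. The graph and the horizon $T$ are known. In slot $t$, learner $k$ first outputs a function $\hat f_{k,t}$. It then receives $(\xv_{k,t},y_{k,t})$ and suffers the loss $\Lc(\hat f_{k,t}(\xv_{k,t}),y_{k,t})$. Finally, it exchanges one message with each neighbor.

Kernel $p\in[P]$ is represented by an RF map shared by all learners,
\begin{equation}\label{eq:rf}
\zv_p(\xv)=M^{-1/2}\big(\sin\langle\boldsymbol\omega_{p,i},\xv\rangle,\ \cos\langle\boldsymbol\omega_{p,i},\xv\rangle\big)_{i\in[M]} .
\end{equation}
The frequencies are drawn once from the spectral measure of the kernel and are then fixed. Let $\zv=(\zv_1,\dots,\zv_P)$ and
\[
f_{\thetav}(\xv)=\langle\thetav,\zv(\xv)\rangle,\qquad \Bc=\{\thetav:|\thetav|_1\le1\}.
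\]
The functions $f_{\thetav}$ with $\thetav\in\Bc$ are exactly the convex combinations of single-kernel functions whose parameters have norm at most one.

We learn the kernel functions and their weights together, through a block version of the classical hyperbolic cosine potential (see \cite{cbl} for potential-based forecasters):
\[
\phi(\vv)=\ln\sum_{p=1}^P2\cosh\|\vv_p\|,\qquad
\nabla_p\phi(\vv)=\frac{\cosh\|\vv_p\|}{\sum_{q}\cosh\|\vv_{q}\|}\cdot\frac{\tanh\|\vv_p\|}{\|\vv_p\|}\,\vv_p .
\]
The first factor of the gradient is the weight of kernel $p$, and the rest is its parameter (zero if $\vv_p=\zerov$). Let $B(\uv,\vv)=\phi(\uv)-\phi(\vv)-\langle\nabla\phi(\vv),\uv-\vv\rangle$.

\begin{lemma}\label{lem:pot}
The function $\phi$ is smooth and convex, $\phi(\zerov)\le H$, $\nabla\phi(\vv)\in\Bc$, and $\phi(\vv)\ge\langle\vv,\thetav\rangle$ for all $\thetav\in\Bc$. Moreover,
\[
\tfrac12|\nabla\phi(\uv)-\nabla\phi(\vv)|_1^2\le B(\uv,\vv)\le\tfrac12|\uv-\vv|_\infty^2 .
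\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:pot}.\end{IEEEproof}

\section{Methods}\label{sec:methods}

Both algorithms average over \emph{groups} of learners. A group $C\subseteq\Vc$ comes with a rate $a_C>0$ and an integer delay $\tau_C\ge1$. Either $C$ is an edge and $\tau_C=1$, or $C$ is spanned by a rooted subtree of $\Gc$ of depth at most $\tau_C/2$. The same set may occur as several groups. We always require
\begin{equation}\label{eq:load}
\sum_{C\ni k}a_C\tau_C\le\tfrac12\qquad\text{for all }k\in\Vc .
\end{equation}

\subsection{The Proposed GM-MKL}\label{subsec:single}

Learner $k$ holds a dual vector $\vv_{k,t}$ and a nondecreasing \emph{mass} $b_{k,t}$, which acts as an inverse step size. Given $\beta>0$, we set $\vv_{k,t}=\zerov$ and $b_{k,t}=\beta$ for all $t\le1$. In slot $t$, the learner lends the mass $a_Cb_{k,t}$, carrying the value $\vv_{k,t}$, to each group $C\ni k$. The loan returns $\tau_C$ slots later carrying the group average. The mass that returns in slot $t$, its value, and the mass that is not on loan are, respectively,
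\begin{equation}\label{eq:loan}
m_{k,C,t}=a_Cb_{k,t-\tau_C},\qquad
\uv_{C,t}=\frac{\sum_{j\in C}b_{j,t-\tau_C}\vv_{j,t-\tau_C}}{\sum_{j\in C}b_{j,t-\tau_C}},\qquad
h_{k,t}=b_{k,t}-\sum_{C\ni k}a_C\sum_{s=t-\tau_C+1}^{t}b_{k,s}.
\end{equation}
Since the masses are nondecreasing, \eqref{eq:load} gives $h_{k,t}\ge\beta/2$.

All members of $C$ can know $\uv_{C,t}$ at the start of slot $t$. For an edge, one exchange suffices. For a tree of depth $n\le\tau_C/2$, a member at depth $i$ sends its subtree sums of $(b_{j,s}\vv_{j,s},b_{j,s})$ to its parent in slot $s+n-i$. The root then sends the ratio down during slots $s+n,\dots,s+2n-1$. A group therefore uses at most $2MP+1$ numbers per link, direction and slot, and a buffer of $\Oc(\tau_C)$ such messages.

Each slot has two steps.

\noindent\emph{i) Mass step:} Before seeing its sample, learner $k$ computes $\thetav_{k,t}=\nabla\phi(\vv_{k,t})$ and $\bar\thetav_{C,t}=\nabla\phi(\uv_{C,t})$. It increases its mass according to its disagreement with its groups:
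\begin{equation}\label{eq:mass}
e_{k,C,t}=|\thetav_{k,t}-\bar\thetav_{C,t}|_1^2,\qquad
\delta_{k,t}=\frac1{4H}\sum_{C\ni k}m_{k,C,t}\,e_{k,C,t},\qquad
b_{k,t+1}=b_{k,t}+\delta_{k,t}.
\end{equation}

\noindent\emph{ii) Learning step:} The learner outputs $\hat f_{k,t}=f_{\hat\thetav_{k,t}}$, with $\hat\thetav_{k,t}\in\Bc$ specified below. It forms $\gv_{k,t}=\Lc'(\hat f_{k,t}(\xv_{k,t}),y_{k,t})\,\zv(\xv_{k,t})$, where $\Lc'$ is a subgradient in the first argument. After the exchange, it sets
\begin{equation}\label{eq:dual}
\vv_{k,t+1}=\frac{h_{k,t}\vv_{k,t}-\gv_{k,t}+\sum_{C\ni k}m_{k,C,t+1}\uv_{C,t+1}}{h_{k,t}+\delta_{k,t}+\sum_{C\ni k}m_{k,C,t+1}} .
\end{equation}

Given a target regret $R\ge2\sqrt{HT}$, both algorithms use the group $\Vc$ and the parameters
\begin{equation}\label{eq:par}
\tau_{\Vc}=2D,\qquad a_{\Vc}=\frac1{8D},\qquad\beta=\frac R{2H},\qquad\Lambda=\frac{256\,DHT}{R^2}.
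\end{equation}
Normally $\hat\thetav_{k,t}=\thetav_{k,t}$. A learner may instead \emph{follow}, which means that it outputs the common parameter $\hat\thetav_{k,t}=\bar\thetav_{\Vc,t}$. Followers continue to perform both steps. In GM-MKL, $\Vc$ is the only group, and a learner follows once its mass is large.

\begin{algorithm}[h]
\caption{GM-MKL (at learner $k$)}\label{alg1}
\begin{algorithmic}[1]
\State {\bf Input:} $R\ge2\sqrt{HT}$, the single group $\Vc$, and the parameters \eqref{eq:par}.
\For{$t=1,\dots,T$}
\State Compute $b_{k,t+1}$ via \eqref{eq:mass}.
\State Follow if $b_{k,t+1}>\beta(1+\Lambda)$. Otherwise output $\thetav_{k,t}$.
\State Receive the sample, exchange messages, and compute $\vv_{k,t+1}$ via \eqref{eq:dual}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Update \eqref{eq:dual} is a form of distributed dual averaging \cite{duchi,hosseini}, with the bookkeeping by weights familiar from push-sum \cite{kempe}. Tuning a learning rate by an accumulated Jensen gap is the idea of AdaHedge \cite{adahedge}. There the gap is a cost. Here the gap created by averaging is a gain, and returning it to the individual learner as mass is what gives a guarantee for every pair.
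\end{remark}

\subsection{The Proposed Multiscale GM-MKL}\label{subsec:multiple}

To make nearby learners agree more closely than distant ones, we add groups at every scale. They come from the exponential-shift clustering of Miller, Peng and Xu \cite{mpx}.

\begin{lemma}\label{lem:part}
Let $Q=\lceil9\ln(2K)\rceil$ and $r\ge1$. There are $Q$ partitions of $\Vc$ with the following properties. Every cell is spanned by a rooted subtree of $\Gc$ of depth at most $4r\ln(4QK)$. Any two learners at distance at most $r$ share a cell in at least $Q/4$ of the partitions.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:part}.\end{IEEEproof}

The multiscale algorithm uses three kinds of groups:
\begin{itemize}
\item the group $\Vc$, as in \eqref{eq:par};
\item every edge $C=\{k,\ell\}$, with $\tau_C=1$ and $a_C=1/(8\max\{|\Nc_k|,|\Nc_\ell|\})$;
\item for $i=0,\dots,\lceil\log_2D\rceil$, every cell of the partitions in Lemma~\ref{lem:part} for $r=2^i$, with delay $\tau_i=2\lceil2^{i+2}\ln(4QK)\rceil$ and rate $1/(16Q(i+1)^2\tau_i)$.
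\end{itemize}
They contribute at most $1/4$, $1/8$ and $\pi^2/96<1/8$ to the sum in \eqref{eq:load}, so that condition holds. Neighbors must now start to follow at almost the same time. The decision is therefore relayed with one extra bit.

\begin{algorithm}[h]
\caption{Multiscale GM-MKL (at learner $k$)}\label{alg2}
\begin{algorithmic}[1]
\State {\bf Input:} $R=2\sqrt{HT}$, the three kinds of groups, and the parameters \eqref{eq:par}.
\For{$t=1,\dots,T$}
\State Compute $b_{k,t+1}$ via \eqref{eq:mass}.
\State Follow if $b_{k,t+1}>\beta(1+K\Lambda)$, or if $k$ or a neighbor followed in slot $t-1$. Otherwise output $\thetav_{k,t}$.
\State Receive the sample, exchange messages, and compute $\vv_{k,t+1}$ via \eqref{eq:dual}.
\EndFor
\end{algorithmic}
\end{algorithm}

In each slot, a link carries $\Oc(MP)$ numbers under Algorithm~\ref{alg1}, as in DOMKL, and $\Oc(MP\log^2K)$ numbers under Algorithm~\ref{alg2}.

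\section{Regret Analysis}\label{sec:TA}

We measure learning accuracy, and the discrepancy of a pair of learners, by
\begin{align*}
\rega(T)&=\max_{\thetav\in\Bc}\frac1K\sum_{k=1}^K\sum_{t=1}^T\Big[\Lc(\hat f_{k,t}(\xv_{k,t}),y_{k,t})-\Lc(f_{\thetav}(\xv_{k,t}),y_{k,t})\Big],\\
V_{k\ell}(T)&=\sum_{t=1}^T\sup_{\xv}\big(\hat f_{k,t}(\xv)-\hat f_{\ell,t}(\xv)\big)^2 .
\end{align*}
By the Cauchy--Schwarz inequality, the latter controls the discrepancy analyzed in \cite{chae}:
\begin{equation}\label{eq:regd}
\regd^k(T)=\sum_{t=1}^T\Big[\sum_{\ell\in\Nc_k}\big(\hat f_{k,t}(\xv_{k,t})-\hat f_{\ell,t}(\xv_{k,t})\big)\Big]^2\le|\Nc_k|\sum_{\ell\in\Nc_k}V_{k\ell}(T).
\end{equation}
It also controls the all-pairs consensus violation used in the experiments of \cite{chae}, which is at most $\max_{k,\ell}V_{k\ell}(T)/T$. We use the following assumptions, the last one only for the lower bound.
\begin{itemize}
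\item {\bf (a1)} For every label $y$, the loss $\Lc(\cdot,y)$ is convex and $1$-Lipschitz on $[-1,1]$, and $|\Lc'|\le1$.
\item {\bf (a2)} $\|\zv_p(\xv)\|\le1$ for all $p$ and $\xv$.
\item {\bf (a3)} There are unit vectors $\wv_1,\dots,\wv_P$ such that for each $\sigmav\in\{\pm1\}^P$, some input $\xv(\sigmav)$ satisfies $\langle\wv_p,\zv_p(\xv(\sigmav))\rangle=\sigma_p$ for all $p$.
\end{itemize}
The constants in {\bf (a1)} are a normalization. For Lipschitz constant $G$ and parameter radius $U$, regrets scale by $GU$ and discrepancies by $U^2$. The maps \eqref{eq:rf} always satisfy {\bf (a2)}. For Gaussian kernels on inputs of dimension at least $MP$, they satisfy {\bf (a3)} almost surely with $\wv_p=\zv_p(\zerov)$. Indeed, the frequencies are then linearly independent, so the phases of each kernel can be set all to $0$ or all to $\pi$.

\begin{theorem}\label{thm1}
Under {\bf (a1)} and {\bf (a2)}, for every $R\ge2\sqrt{HT}$ and every data sequence, Algorithm~\ref{alg1} satisfies
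\[
\rega(T)\le R,\qquad\max_{k,\ell}V_{k\ell}(T)\le\min\Big\{4T,\ 256\,DH\ln\Big(1+\frac{256\,DHT}{R^2}\Big)\Big\}.
\]
If $R\ge\min\{T,9\sqrt{DHT}\}$, then regret $R$ is also achievable with zero discrepancy.
\end{theorem}

\begin{theorem}\label{thm2}
Under {\bf (a1)} and {\bf (a2)}, for every data sequence, Algorithm~\ref{alg2} satisfies $\rega(T)\le2\sqrt{HT}$ and
\begin{align*}
V_{k\ell}(T)&=\Oc\big(H\log K\cdot\min\{D,\ r\log^2(2r)\log K\}\big)&&\text{whenever }d(k,\ell)=r\ge1,\\
V_{k\ell}(T)&=\Oc\big(H\log K\cdot\min\{\Delta,\ \log K\}\big)&&\text{whenever }\ell\in\Nc_k.
\end{align*}
In particular, $\regd^k(T)=\Oc(|\Nc_k|^2H\log K\cdot\min\{\Delta,\log K\})$ for every learner $k$.
\end{theorem}

In the lower bound, an algorithm may use shared randomness and messages of any size, and it may output any functions with values in $[-1,1]$.

\begin{theorem}\label{thm3}
There is an absolute constant $c\in(0,1/2]$ with the following property. Assume {\bf (a2)} and {\bf (a3)}, and let $\Lc(\hat y,y)=1-y\hat y$ with $y\in[-1,1]$. Let $\Gc$ be any connected graph, let $r\in[D]$, and let
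\[
\sqrt{HT}\le R\le c\min\{T,\sqrt{rHT}\},\qquad \underline V=c\min\Big\{T,\ rH\ln\frac{rHT}{R^2}\Big\}.
\]
Suppose that an algorithm has $\EE[\rega(T)]\le R$ on every data sequence. Then:
\begin{itemize}
\item[(a)] on some data sequence, some pair with $d(k,\ell)\le r$ has $\EE[V_{k\ell}(T)]\ge\underline V$;
\item[(b)] on some data sequence, some learner has $\EE[\regd^k(T)]\ge\underline V/(r\Delta^r)^2$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm1} and Theorem~\ref{thm3} with $r=D$ give the tradeoff.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm3}, let $V^\star(R)$ be the smallest worst-case value of $\max_{k,\ell}\EE[V_{k\ell}(T)]$ among algorithms whose expected regret is always at most $R$. On every connected graph,
\[
V^\star(R)=\begin{cases}
\Theta\big(\min\{T,\ DH\ln(DHT/R^2)\}\big),&2\sqrt{HT}\le R\le c\min\{T,\sqrt{DHT}\},\\
0,&R\ge\min\{T,9\sqrt{DHT}\}.
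\end{cases}
\]
\end{corollary}

Thus a larger regret buys only a logarithmic gain in agreement, until the discrepancy drops to zero within a constant-factor range of $R$. The left end of the range cannot be improved by more than a constant: for $T\ge H$, giving all learners the same random sample in each slot forces regret $\Omega(\sqrt{HT})$, by Lemma~\ref{lem:rad} below.

Theorem~\ref{thm3} also shows how close Theorem~\ref{thm2} is to optimal. Let $R=2\sqrt{HT}$, $r_0=\lceil4/c^2\rceil\le D$ and $T\ge DH$. For each $r\in[r_0,D]$, some pair within distance $r$ must have discrepancy $\Omega(rH)$. The triangle inequality along a path of length at most $r_0$ extends this to $r<r_0$. For bounded $\Delta$, part (b) with $r=r_0$ shows that our bound $\Oc(H\log K)$ on $\regd^k(T)$ is within a factor $\Oc(\log K)$ of optimal.

\subsection{Proof of Theorem 1}

We begin with two lemmas. They hold for any groups that satisfy \eqref{eq:load} and any vectors with $|\gv_{k,t}|_\infty\le1$. Define the relative growth $\xi_k=b_{k,T+1}/\beta-1\ge0$. The first lemma shows that a growth of mass \emph{lowers} the regret.

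\begin{lemma}\label{lem:surplus}
For every $\thetav\in\Bc$,
\[
\sum_{k=1}^K\sum_{t=1}^T\langle\gv_{k,t},\thetav_{k,t}-\thetav\rangle\le K\Big(\beta H+\frac T\beta\Big)-\beta H\sum_{k=1}^K\xi_k .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:surplus}.\end{IEEEproof}

The second shows that the disagreement of a learner is only logarithmic in its own growth.

\begin{lemma}\label{lem:log}
For every $k\in\Vc$ and $0\le n\le T$,
\[
\sum_{t=1}^n\sum_{C\ni k}a_C\,e_{k,C,t}\le8H\ln\frac{b_{k,n+1}}\beta .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:log}.\end{IEEEproof}

\emph{(a) Learning accuracy:} Consider any rule for following, and let $F$ be the set of learners that follow at least once. For $k\in F$, the Cauchy--Schwarz inequality, Lemma~\ref{lem:log} and \eqref{eq:par} give
\[
\sum_{t=1}^T|\hat\thetav_{k,t}-\thetav_{k,t}|_1\le\Big(T\sum_{t=1}^Te_{k,\Vc,t}\Big)^{1/2}\le\sqrt{64DHT\ln(1+\xi_k)}\le\frac R2\sqrt{\Lambda\xi_k}.
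\]
By {\bf (a1)} and {\bf (a2)}, we have $|\gv_{k,t}|_\infty\le1$. By convexity, the loss of $\hat f_{k,t}$ exceeds that of $f_{\thetav}$ by at most
\[
\langle\gv_{k,t},\hat\thetav_{k,t}-\thetav\rangle\le\langle\gv_{k,t},\thetav_{k,t}-\thetav\rangle+|\hat\thetav_{k,t}-\thetav_{k,t}|_1 .
\]
We sum over $k$ and $t$ and apply Lemma~\ref{lem:surplus} with $\beta H=R/2$:
\begin{equation}\label{eq:master}
\rega(T)\le\frac R2+\frac{2HT}R+\frac R{2K}\sum_{k\in F}\big(\sqrt{\Lambda\xi_k}-\xi_k\big).
\end{equation}
The first two terms add up to at most $R$, because $R^2\ge4HT$. In Algorithm~\ref{alg1}, every $k\in F$ has $\xi_k>\Lambda$, so the last sum is nonpositive. Hence $\rega(T)\le R$.

\emph{(b) Consensus violation:} Suppose that learner $k$ does not follow in slots $1,\dots,n$ and follows afterwards, where $0\le n\le T$. Then $b_{k,n+1}\le\beta(1+\Lambda)$, and Lemma~\ref{lem:log} gives
\[
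\sum_{t=1}^T|\hat\thetav_{k,t}-\bar\thetav_{\Vc,t}|_1^2=\sum_{t=1}^ne_{k,\Vc,t}\le64DH\ln(1+\Lambda).
\]
The same holds for $\ell$. By {\bf (a2)} and $(x+y)^2\le2x^2+2y^2$,
\[
V_{k\ell}(T)\le\sum_{t=1}^T|\hat\thetav_{k,t}-\hat\thetav_{\ell,t}|_1^2\le256DH\ln(1+\Lambda).
\]
The bound $4T$ holds because all outputs lie in $\Bc$.

\emph{(c) Exact consensus:} If $R\ge T$, all learners output zero. If $R\ge9\sqrt{DHT}$, all learners follow from the first slot. Since $\sqrt{\Lambda\xi}-\xi\le\Lambda/4$, inequality \eqref{eq:master} then gives $\rega(T)\le R/2+34DHT/R\le R$. This last case recovers the known rate for delayed feedback \cite{weinberger}.\hfill\IEEEQED

\subsection{Proof of Theorem 2}

Here $R=2\sqrt{HT}$ and $\Lambda=64D$.

\emph{(a) Learning accuracy:} Inequality \eqref{eq:master} still holds, since its proof allows additional groups. If $F$ is nonempty, then a first follower $j$ has $\xi_j>K\Lambda$. Its term in \eqref{eq:master} is at most
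\[
-\xi_j(1-K^{-1/2})\le-\Lambda(K-\sqrt K)\le-\Lambda(K-1)/2 .
\]
There are at most $K-1$ other terms, each at most $\Lambda/4$. So the sum is nonpositive, and $\rega(T)\le R$.

\emph{(b) Consensus violation:} Let $t_k$ be the first slot in which $k$ follows, with $t_k=T+1$ if there is none. The relay rule gives $|t_k-t_\ell|\le d(k,\ell)$. Put $n=\min\{t_k,t_\ell\}-1$ and $A_{k\ell}=\sum_{C\ni k,\ell}a_C$. Both $b_{k,n+1}$ and $b_{\ell,n+1}$ are at most $\beta(1+K\Lambda)$. Lemma~\ref{lem:log} therefore yields
\[
A_{k\ell}\sum_{t=1}^n|\thetav_{k,t}-\thetav_{\ell,t}|_1^2\le2\sum_{t=1}^n\sum_{C\ni k,\ell}a_C(e_{k,C,t}+e_{\ell,C,t})\le32H\ln(1+K\Lambda).
\]
After slot $n$, the two outputs differ in at most $d(k,\ell)$ slots. Hence
\begin{equation}\label{eq:pair}
V_{k\ell}(T)\le\frac{32H\ln(1+64KD)}{A_{k\ell}}+4d(k,\ell).
\end{equation}
The logarithm is $\Oc(\log K)$, as $D<K$. The group $\Vc$ gives $A_{k\ell}\ge1/(8D)$. For neighbors, their edge gives $A_{k\ell}\ge1/(8\Delta)$. For $d(k,\ell)=r$ and $i=\lceil\log_2r\rceil$, the pair shares at least $Q/4$ cells at level $i$, so
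\[
1/A_{k\ell}\le64(i+1)^2\tau_i=\Oc(r\log^2(2r)\log K).
\]
Substituting these three bounds into \eqref{eq:pair}, and then using \eqref{eq:regd}, proves the theorem.\hfill\IEEEQED

\begin{remark}
Two cheaper variants follow from the same proof. First, the partitions may be dropped. A link then serves at most two groups, and the bounds $\Oc(DH\log K)$ for all pairs and $\Oc(\Delta H\log K)$ for neighbors remain valid. Second, one may keep only the edges and never follow. A learner then needs to know only its own and its neighbors' degrees, and it broadcasts $2MP+1$ numbers per slot. Lemma~\ref{lem:surplus} gives regret $2\sqrt{HT}$. With $\thetav=\zerov$, it also gives $\sqrt{HT}\,\xi_k\le K(2\sqrt{HT}+T)$. By Lemma~\ref{lem:log}, neighbors then satisfy $V_{k\ell}(T)\le256\Delta H\ln(1+3K\sqrt T)$.
\end{remark}

\subsection{Proof of Theorem 3}

We repeat a random sample over a block of slots, as in the lower bounds of \cite{weinberger,wan}. To obtain the logarithm, we arrange the blocks in epochs of geometrically increasing importance and use the regret guarantee at the end of each epoch. We need a standard estimate.

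\begin{lemma}\label{lem:rad}
There is an absolute constant $c_0\in(0,1]$ such that, for every integer $n\ge H$ and independent uniform signs $\zeta_{i,p}$, we have $\EE\max_{p\in[P]}|\sum_{i=1}^n\zeta_{i,p}|\ge c_0\sqrt{nH}$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:rad}.\end{IEEEproof}

Take $c\le(c_0/12)^2$. The conditions on $R$ imply $\min\{r,T/H\}\ge c^{-2}\ge4$. Thus $L=\lfloor\frac14\min\{r,T/H\}\rfloor$ is a positive integer, and $L\ge\frac18\min\{r,T/H\}$.

\emph{Step 1: Informed and uninformed learners.} Let $o$ be an endpoint of a diameter, and call $d(o,k)$ the depth of $k$. For $i\in\{0,1\}$, let $A_i$ consist of the learners whose depth differs by less than $L$ from an element of $2Li+4L\mathbb Z$. These two sets are disjoint, so we can fix $i$ with $|A_i|\le K/2$. Let $S=\Vc\setminus A_i$, and let $W$ consist of the learners whose depth lies in $2Li+4L\mathbb Z$. Then $|S|\ge K/2$ and $d(S,W)\ge L$.

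Every learner $k$ has a partner $\pi(k)\in W$ with $d(k,\pi(k))\le4L\le r$. If its depth is at least $2Li$, the partner lies on a shortest path to $o$. Otherwise, we go to $o$ and then to a learner of depth $2L$, which exists since $D\ge4L$.

\emph{Step 2: The data.} Define
\[
J=\Big\lfloor\min\Big\{\frac T{4LH},\ \log_2\frac{c_0\sqrt{LHT}}{4R}\Big\}\Big\rfloor .
\]
We have $J\ge1$, because $4LH\le T$ and
\begin{equation}\label{eq:J}
\frac{c_0\sqrt{LHT}}{4R}\ge\frac{c_0}{12}X\ge\sqrt X\ge2,\qquad\text{where }X=\frac{\min\{T,\sqrt{rHT}\}}R\ge\frac1c .
\end{equation}
For $j\in[J]$, put
\[
s_j=2^{j-J-1}\sqrt{T/L},\qquad n_j=\lceil\max\{H,s_j^2\}\rceil,\qquad\alpha_j=s_j/\sqrt{n_j}\le1 .
\]
The choice of $J$ ensures that
\begin{equation}\label{eq:sj}
c_0L\sqrt H\,s_j\ge c_02^{-J}\sqrt{LHT}\ge4R .
\end{equation}
Epoch $j$ consists of $n_j$ blocks of $L$ slots. The epochs fit into the horizon, since $L\sum_jn_j\le L\sum_j(s_j^2+2H)\le T/3+T/2$.

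For each block, draw $\sigmav\in\{\pm1\}^P$ and $\epsilon\in\{\pm1\}$ uniformly and independently. Throughout a block of epoch $j$, all learners receive the input $\xv_t=\xv(\sigmav)$. The learners in $S$ receive the label $y_t=\alpha_j\epsilon$, and the others receive $0$. After the last epoch, the input is fixed and all labels are $0$.

Write $\hat y_{k,t}=\hat f_{k,t}(\xv_t)$. The sign $\epsilon$ cannot reach $W$ before its block has ended. Therefore
\begin{equation}\label{eq:blind}
\EE[y_t\hat y_{w,t}]=0\qquad\text{for all }w\in W .
\end{equation}

\emph{Step 3: One inequality per epoch.} Let
\[
U_j=\frac1{|S|}\sum_{k\in S}\ \sum_{t\in\text{epoch }j}\EE\big[(\hat y_{k,t}-\hat y_{\pi(k),t})^2\big].
\]
Fix $j$ and replace all labels after epoch $j$ by $0$. This does not change the outputs up to the end of epoch $j$. We call $y\hat y$ the gain of a prediction $\hat y$. By \eqref{eq:blind} and the Cauchy--Schwarz inequality, the expected total gain of the learners in an epoch $i\le j$ is
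\[
\sum_{k\in S}\ \sum_{t\in\text{epoch }i}\EE\big[y_t(\hat y_{k,t}-\hat y_{\pi(k),t})\big]\le|S|\alpha_i\sqrt{Ln_iU_i}=|S|s_i\sqrt{LU_i}.
\]
Among the $2P$ comparators $\pm\langle\wv_p,\zv_p(\cdot)\rangle$, choose the best one for epoch $j$ alone. The products $\epsilon\sigma_p$ are independent uniform signs. By Lemma~\ref{lem:rad}, the expected gain of this comparator in epoch $j$ is at least $|S|c_0L\sqrt H\,s_j$. By independence, its expected gain in the earlier epochs is zero. The regret guarantee and \eqref{eq:sj} now give
\[
c_0L\sqrt H\,s_j-\sum_{i\le j}s_i\sqrt{LU_i}\le\frac{KR}{|S|}\le2R\le\frac{c_0}2L\sqrt H\,s_j .
\]
Equivalently, $\sum_{i\le j}2^{i-j}\sqrt{U_i}\ge\frac{c_0}2\sqrt{LH}$.

\emph{Step 4: Summing over the epochs.} Summing over $j\in[J]$ gives $\sum_i\sqrt{U_i}\ge\frac{c_0}4J\sqrt{LH}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sumU}
\sum_{i=1}^JU_i\ge\frac{c_0^2}{16}JLH .
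\end{equation}
If $r>T/H$, then $JLH\ge T/8$. Otherwise $L\ge r/8$ and $X^2=rHT/R^2$, so \eqref{eq:J} gives
\[
JLH\ge\frac12\min\Big\{\frac T4,\ \frac{rH}{32}\log_2\frac{rHT}{R^2}\Big\}.
\]
In both cases, the right side of \eqref{eq:sumU} is at least $\underline V$ for $c=c_0^2/1024$. The left side is an average over $k\in S$ and over the data. Hence some pair $(k,\pi(k))$ and some data sequence satisfy (a).

\emph{Step 5: Part (b).} Run a simple random walk on $\Gc$ from $k$ until it hits $W$. Let $\tilde y_{k,t}$ be the average of $\hat y_{w,t}$ under the law of the hitting point $w$. This is a fixed convex combination of predictions made in $W$, so it satisfies \eqref{eq:blind}. Steps 3 and 4 therefore apply with $\tilde y_{k,t}$ in place of $\hat y_{\pi(k),t}$. They give a learner $k$ with $\sum_t\EE[(\hat y_{k,t}-\tilde y_{k,t})^2]\ge\underline V$.

Let $\Gamma_j$ be the expected number of visits to $j$ before the walk hits $W$. Summing the expected increments along the walk gives
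\[
\hat y_{k,t}-\tilde y_{k,t}=\sum_{j\in\Vc}\frac{\Gamma_j}{|\Nc_j|}\sum_{\ell\in\Nc_j}(\hat y_{j,t}-\hat y_{\ell,t}).
\]
From any start, the walk hits $W$ within $r$ steps with probability at least $\Delta^{-r}$. Thus $\sum_j\Gamma_j\le r\Delta^r$. All learners have the same input, so the inner sum is the one in $\regd^j(T)$. Minkowski's inequality gives $\underline V\le(r\Delta^r)^2\max_j\EE[\regd^j(T)]$, and (b) follows by fixing the data.\hfill\IEEEQED

\section{Examples}\label{sec:ex}

\subsection{Comparison with gossip on a cycle}

The dependence of gossip on the spectral gap is not an artifact of its analysis. Consider a cycle with $P=1$, a constant input, the linear loss, and the labels $y_{k,t}=y_k=\cos(2\pi k/K)$. Run distributed dual averaging with the lazy random walk matrix, the potential $\phi$, and the usual step size $\eta\asymp T^{-1/2}$. The label vector is an eigenvector with eigenvalue $1-\gamma$, where $\gamma=\Theta(K^{-2})$. So the prediction of learner $k$ is
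\[
\tanh\big(\eta\,y_k\,(1-(1-\gamma)^{t-1})/\gamma\big).
\]
As $T\to\infty$, the largest $V_{k\ell}(T)$ is $\Theta(K^4)$ over all pairs and $\Theta(K^2)$ over neighbors. Algorithm~\ref{alg2} reduces these to $\Oc(K\log K)$ and $\Oc(\log K)$ on every data sequence, with regret $2\sqrt T$. The first of these is optimal by Corollary~\ref{cor}.

\subsection{The regret cannot be bounded learner by learner}

Theorems 1 and 2 of \cite{chae} assert that $\regd^k(T)$ and the local regret $\rega^k(T)$ are both $\Oc(\sqrt T)$ for each $k$. Here $\rega^k(T)$ is the loss of learner $k$ on its own data, minus the loss of the best common function on the same data.

\begin{proposition}\label{prop}
Let $K=2$ and $P=1$, let $T$ be even, and use the squared loss. There are two data sequences, indexed by $s=\pm1$, with labels in $[-3,3]$ and the following properties. On each of them, a single function is optimal for both learners. Nevertheless, every algorithm satisfies
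\[
\EE_{s=1}[\rega^1(T)]+\EE_{s=-1}[\rega^2(T)]+\EE_{s=1}[\regd^1(T)]\ge2T/3 .
\]
\end{proposition}
\begin{IEEEproof}
Use a constant input $\xv$. The labels of the two learners are $(1,-1)$ in the first half and $(2s-1,2s+1)$ in the second. Each learner has mean label $s$, so $\thetav=s\zv(\xv)$ is optimal for both. It has zero loss at learner 1 if $s=1$, and at learner 2 if $s=-1$. The predictions in the first half do not depend on $s$. In each of these $T/2$ slots, the three quantities together gain
\[
(1-\hat y_{1,t})^2+(\hat y_{2,t}+1)^2+(\hat y_{1,t}-\hat y_{2,t})^2\ge4/3 .
\]
Their terms in the second half are nonnegative.
\end{IEEEproof}

DOMKL meets the assumptions of \cite{chae} on these sequences. The assumption on the weights is void for $P=1$. The others hold on a bounded set containing the iterates, so it is enough to show that the iterates are bounded uniformly in $T$. All iterates are multiples of $\zv(\xv)$, and we identify them with scalars. Let $\rho,\eta_l\ge1$ be the parameters of DOMKL. The mean of the two iterates is a convex combination of its previous value and the mean label, so it stays in $[-2,2]$. Let $w$ be half their difference, and let $\mu=\lambda_1-(y_1-y_2)$, where $\lambda_1$ is the multiplier of learner 1. Within each half, the updates in \cite[Lemma 1]{chae} read
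\[
\eta_l(w^+-w)=-2w^+-\mu^+,\qquad\mu^+-\mu=\rho w^+ .
\]
Hence $\eta_lw^2+\mu^2/\rho$ does not increase within a half. Initially $w=0$ and $\mu=-2$, and $\mu$ jumps by $4$ at the midpoint. It follows that $|w|\le6/\sqrt{\rho\eta_l}$ throughout.

\section{Conclusion}\label{sec:con}

We determined, on every connected graph and up to absolute constants, how much the worst pair of distributed multiple kernel learners must disagree in order to reach a given regret. The optimum is attained by letting each learner slow down according to its own disagreement. With groups at all scales, the same rule gives minimax regret together with a discrepancy that is nearly linear in the hop distance.

Two questions remain open. For pairs much closer than the diameter, our bounds differ by logarithmic factors in $K$; in particular, we do not know whether $\Oc(H)$ is achievable between neighbors on all graphs of bounded degree. Also, the lower bound uses a linear loss, so curved losses such as the squared loss may allow a better tradeoff.

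\appendices

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}

The function $\cosh\|\wv\|$ is a power series in $\|\wv\|^2$, so $\phi$ is smooth. It is convex as the log-sum-exp of the convex functions $\ln(2\cosh\|\vv_p\|)$. We have $\phi(\zerov)=\ln(2P)\le H$ and $\phi(\vv)\ge|\vv|_\infty\ge\langle\vv,\thetav\rangle$. The formula for the gradient gives $|\nabla\phi(\vv)|_1\le1$.

The Hessian of $\cosh\|\wv\|$ has the eigenvalues $\cosh\|\wv\|$ and $\sinh\|\wv\|/\|\wv\|\le\cosh\|\wv\|$. Dropping the negative rank-one term in the Hessian of the logarithm, we get
\[
\langle\wv,\nabla^2\phi(\vv)\wv\rangle\le\frac{\sum_p\cosh\|\vv_p\|\,\|\wv_p\|^2}{\sum_p\cosh\|\vv_p\|}\le|\wv|_\infty^2 .
\]
This proves the upper bound on $B$. Consequently, for every $\wv$,
\[
0\le B(\uv+\wv,\vv)\le B(\uv,\vv)+\langle\nabla\phi(\uv)-\nabla\phi(\vv),\wv\rangle+\tfrac12|\wv|_\infty^2 .
\]
Minimizing over $\wv$ proves the lower bound.

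\section{Proof of Lemma~\ref{lem:part}}\label{app:part}

Following \cite{mpx}, draw independent exponential variables $X_o$, $o\in\Vc$, with mean $4r$. Assign each $k$ to the center $o$ with the largest score $X_o-d(o,k)$. Ties have probability zero. By the triangle inequality, every vertex on a shortest path from $o$ to $k$ is then assigned to $o$ as well. Also, $d(o,k)\le X_o$, because the winning score is at least $X_k\ge0$. So each cell has a spanning tree of depth at most $\max_oX_o$.

If the winner at $k$ leads by more than $2r$, then every $\ell$ with $d(k,\ell)\le r$ has the same center. For every real $x$, we have $\Pr(X_o>x+2r)\ge e^{-1/2}\Pr(X_o>x)$. Conditioning on the other variables and summing over $o$ shows that such a lead has probability at least $e^{-1/2}>0.6$.

Take $Q$ independent partitions. By Hoeffding's inequality, a given pair at distance at most $r$ shares fewer than $Q/4$ cells with probability at most $e^{-2(0.35)^2Q}\le(2K)^{-2}$. Some shift exceeds $4r\ln(4QK)$ with probability at most $1/4$. The total failure probability is at most $1/8+1/4<1$.

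\section{Proof of Lemma~\ref{lem:surplus}}\label{app:surplus}

Let $\psi(\vv)=\phi(\vv)-\langle\vv,\thetav\rangle$. By Lemma~\ref{lem:pot}, $\psi$ is convex and nonnegative, $\psi(\zerov)\le H$, and its Bregman divergence is $B$. Define a potential that includes the mass on loan:
\[
\Phi_t=\sum_k\Big[h_{k,t}\psi(\vv_{k,t})+\sum_{C\ni k}a_C\sum_{s=t-\tau_C+1}^tb_{k,s}\psi(\vv_{k,s})\Big].
\]
Then $\Phi_1=K\beta\psi(\zerov)\le K\beta H$ and $\Phi_{T+1}\ge0$.

Fix $t\in[T]$, and let $N_k$ be the denominator in \eqref{eq:dual}. From \eqref{eq:loan} and \eqref{eq:mass}, we have $N_k=h_{k,t+1}+\sum_{C\ni k}a_Cb_{k,t+1}$. Therefore
\begin{align}
\Phi_{t+1}-\Phi_t&=\sum_k\Big[N_k\psi(\vv_{k,t+1})-h_{k,t}\psi(\vv_{k,t})-\sum_{C\ni k}m_{k,C,t+1}\psi(\vv_{k,t+1-\tau_C})\Big]\nonumber\\
&\le\sum_k\Big[N_k\psi(\vv_{k,t+1})-h_{k,t}\psi(\vv_{k,t})-\sum_{C\ni k}m_{k,C,t+1}\psi(\uv_{C,t+1})\Big],\label{eq:step}
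\end{align}
where the second line is Jensen's inequality within each group.

If $\bar\wv$ is the mean of points $\wv_i$ with weights $\mu_i\ge0$, then
\[
\Big(\sum_i\mu_i\Big)\psi(\bar\wv)=\sum_i\mu_i\psi(\wv_i)-\sum_i\mu_iB(\wv_i,\bar\wv).
\]
By \eqref{eq:dual}, $\vv_{k,t+1}$ is the mean of $\vv'=\vv_{k,t}-\gv_{k,t}/h_{k,t}$, of $\zerov$, and of the vectors $\uv_{C,t+1}$. The weights are $h_{k,t}$, $\delta_{k,t}$ and $m_{k,C,t+1}$, respectively. By Lemma~\ref{lem:pot} and \eqref{eq:mass}, which also defines $\delta_{k,T+1}$,
\[
\sum_{C\ni k}m_{k,C,t+1}B(\uv_{C,t+1},\vv_{k,t+1})\ge\frac12\sum_{C\ni k}m_{k,C,t+1}e_{k,C,t+1}=2H\delta_{k,t+1}.
\]
Dropping the other two divergences, we obtain
\[
N_k\psi(\vv_{k,t+1})\le h_{k,t}\psi(\vv')+H\delta_{k,t}+\sum_{C\ni k}m_{k,C,t+1}\psi(\uv_{C,t+1})-2H\delta_{k,t+1}.
\]
The upper bound in Lemma~\ref{lem:pot} and $h_{k,t}\ge\beta/2$ give
\[
h_{k,t}\psi(\vv')\le h_{k,t}\psi(\vv_{k,t})-\langle\gv_{k,t},\thetav_{k,t}-\thetav\rangle+1/\beta .
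\]
Substituting the last two inequalities into \eqref{eq:step} yields
\[
\Phi_{t+1}-\Phi_t\le\sum_k\Big[-\langle\gv_{k,t},\thetav_{k,t}-\thetav\rangle+\frac1\beta+H\delta_{k,t}-2H\delta_{k,t+1}\Big].
\]
We have $\delta_{k,1}=0$, because $\vv_{k,1}=\uv_{C,1}=\zerov$. Hence
\[
\sum_{t=1}^T(\delta_{k,t}-2\delta_{k,t+1})\le-\sum_{t=1}^T\delta_{k,t}=-\beta\xi_k .
\]
Summing over $t$ and using the bounds on $\Phi_1$ and $\Phi_{T+1}$ proves the lemma.

\section{Proof of Lemma~\ref{lem:log}}\label{app:log}

We omit the index $k$. Since $e_{C,t}\le4$ and $0\le1-x\le\ln(1/x)$ for $x\in(0,1]$,
\[
e_{C,t}\le e_{C,t}\frac{b_{t-\tau_C}}{b_{t+1}}+4\ln\frac{b_{t+1}}{b_{t-\tau_C}} .
\]
Multiply by $a_C$, and sum over $C\ni k$ and $t\in[n]$. By \eqref{eq:mass}, the first terms add up to
\[
4H\sum_{t=1}^n\frac{b_{t+1}-b_t}{b_{t+1}}\le4H\ln\frac{b_{n+1}}\beta .
\]
In $\sum_{t=1}^n\ln(b_{t+1}/b_{t-\tau_C})$, each increment $\ln(b_{s+1}/b_s)$ with $s\in[n]$ occurs at most $\tau_C+1$ times, and the increments with $s\le0$ vanish. Condition \eqref{eq:load} gives $\sum_{C\ni k}a_C(\tau_C+1)\le1$. So the second terms add up to at most $4\ln(b_{n+1}/\beta)$. The lemma follows because $H\ge1$.

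\section{Proof of Lemma~\ref{lem:rad}}\label{app:rad}

A sum $Z$ of $l$ independent uniform signs has $\EE Z^2=l$ and $\EE Z^4\le3l^2$. By the Paley--Zygmund inequality and symmetry, $\Pr(Z\ge\sqrt l/2)\ge3/32>e^{-3}$. Split $[n]$ into $q=\lceil H/3\rceil\le n$ parts, each of size at least $n/(2q)$. For a fixed $p$, this event occurs in all the parts with probability at least $e^{-3q}\ge e^{-4}/P$. In that case,
\[
\sum_{i=1}^n\zeta_{i,p}\ge\sqrt{nq/8}\ge\sqrt{nH/24}.
\]
These events are independent over $p$, so one of them occurs with probability at least $1-\exp(-e^{-4})$. We may take $c_0=(1-\exp(-e^{-4}))/\sqrt{24}$.

\end{document}
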